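# SPURIOUS LOCAL SOLUTIONS AND A SHARP MESH CONDITION FOR DC APPROXIMATIONS OF DISTRIBUTIONALLY ROBUST CHANCE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Zhang and Chen approximate a distributionally robust chance constraint by replacing the indicator function with a DC ramp of width $\epsilon$ and discretizing the support of the ambiguity set. They prove that global solutions converge. We show that this does not extend to local solutions, however fine the discretization is. Consider joint bounds on the coordinates of the random vector, a nondecreasing objective, and either a moment set satisfying a Slater condition or a Wasserstein ball, discretized on arbitrary product grids. For each small fixed $\epsilon$, and for $\epsilon\downarrow0$ at any rate, every interior efficient point of the limiting feasible set is a limit of local minimizers. For two bounds and moment sets, each such point is also approached on i.i.d. supports of any dimension, with probability $1-O(\epsilon)$. We then characterize the S-shaped approximation functions that avoid this failure. Stationary points are consistent for all regular moment problems if and only if the angle through which the concave part of the graph turns over one mesh width $\beta$ tends to zero. The ramp never meets this condition. Its $p$th-power variant meets it exactly when $\beta=o(\epsilon^{p/(p-1)})$, and an exponential DC function exactly when $\beta=o(\epsilon)$.

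**Key words.** Distributionally robust optimization, chance constraints, DC approximation, discretization, local minimizers, stationary points

**AMS subject classifications.** 90C15, 90C26, 49J52

## 1. Introduction.

This paper concerns the mathematical program with a distributionally robust chance constraint (MPDRCC)

$$\min_{x\in X} f(x)\quad\text{s.t.}\quad v(x):=\sup_{P\in\mathcal P}P(g(x,\xi)>0)\le\alpha, \tag{1.1}$$

and its data-driven approximation

$$\min_{x\in X} f(x)\quad\text{s.t.}\quad v_N(x):=\sup_{P\in\mathcal P_N}\mathbb E_P[\psi_N(g(x,\xi))]\le\alpha. \tag{1.2}$$

Here $X\subset\mathbb R^n$, $\alpha\in(0,1)$, and $\mathcal P$ is a set of distributions on a compact set $\Xi\subset\mathbb R^k$. The distributions in $\mathcal P_N$ are supported on a finite set $\Xi_N\subset\Xi$. Every point of $\Xi$ lies within distance $\beta_N$ of $\Xi_N$, where $0<\beta_N\to0$. The function $\psi_N$ approximates the indicator of $(0,\infty)$. We often take $\psi_N=\Psi_p(\cdot,\epsilon_N)$, where

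$$\Psi_p(z,\epsilon):=1-(1-z_+/\epsilon)_+^p\quad(p\ge1,\ \epsilon>0),\qquad \Psi_p(z,0):=\mathbb 1_{\{z>0\}}.$$

The ramp $\Psi_1$ is the difference-of-convex (DC) function of Sun, Zhang and Chen [18]. Extending Guo, Xu and Zhang [8], they prove convergence of global solutions as $N\to\infty$ and then $\epsilon\downarrow0$, without assuming that $v$ is continuous. For further error estimates for discretized ambiguity sets, see [3, 12, 13]. Wang, Jiang and Shen [21] give an exact DC reformulation for Wasserstein balls whose support is not discretized.

For a single distribution, local solutions have also been studied. Hong, Yang and Zhang [9] prove convergence of KKT points of their DC approximation. Sun, Xu and Wang [17] and Cui, Liu and Pang [6] prove, under regularity conditions, that stationary points of sampled DC approximations converge for fixed $\epsilon$. Unsmoothed sample approximations can have spurious local minimizers, and smoothing is a standard remedy [10, 14]. Tian and Royset [19] construct integrands with infinitely many oscillations for which sample local minimizers have a nonstationary limit. Other failures in nonsmooth sampled problems appear in [11, 20].

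Our starting point is that [18] analyzes global solutions of (1.2) but solves it by a local DC method. In view of [6, 17], one might expect a fine discretization to close this gap. We show that it does not. An empirical distribution spreads its mass across the ramp, whereas a worst-case distribution can avoid the ramp altogether. Our contributions are the following.

- (i) We consider joint coordinate bounds, a nondecreasing objective and product grids, with the moment sets or Wasserstein balls of [18]. For the ramp with small $\epsilon$, every interior efficient point is a limit of local minimizers (Theorem 3.1). This happens even for convex problems.
- (ii) For two bounds and moment sets, we prove a probabilistic version on i.i.d. supports of any dimension, drawn from a density bounded above and away from zero (Theorem 3.2).
- (iii) For regular moment problems, we give a necessary and sufficient condition on S-shaped functions $\psi_N$ and mesh widths $\beta_N$ for consistency of stationary points (Theorems 4.1 and 4.2). It yields DC functions that repair the method.

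Section 2 contains an example and preliminaries. Section 3 proves (i) and (ii), and Section 4 proves (iii). Section 5 evaluates the condition for specific functions.

We write $e$ for the vector of ones, $e_i$ for the unit vectors, and $x\wedge y$ for the componentwise minimum. Vector inequalities are componentwise. $\mathscr P(S)$ is the set of distributions on $S$, $\mathsf{dl}_K$ is the Kantorovich metric, and $\mathbb H$ is the associated Hausdorff distance. The Clarke subdifferential is $\partial$. The regular subdifferential $\hat\partial v(\bar x)$ is the closed convex set of all $w$ with $v(x)\ge v(\bar x)+w^\top(x-\bar x)+o(\|x-\bar x\|)$.

## 2. A motivating example and preliminaries.

**2.1. A motivating example.** The failure already appears when one looks for a shortest distributionally robust prediction interval.

EXAMPLE 2.1. Let $R\ge4$, $\alpha<1/2$, $X=[1,R]^2$, $\Xi=[-R-1,R+1]$, and

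$$f(x)=x_1+x_2,\qquad g(x,\xi)=\max\{\xi-x_1,-\xi-x_2\},$$

$$\mathcal P=\{P\in\mathscr P(\Xi):\mathbb E_P[\xi_+]\le\alpha,\ \mathbb E_P[(-\xi)_+]\le\alpha\}.$$

For $0\le\epsilon<1$ we have $\Psi_1(\xi-x_1,\epsilon)\le\xi_+/(x_1+\epsilon)$, and similarly on the other side. Three-point distributions show that these bounds are tight, so

$$\sup_{P\in\mathcal P}\mathbb E_P[\Psi_1(g(x,\xi),\epsilon)]=\frac{\alpha}{x_1+\epsilon}+\frac{\alpha}{x_2+\epsilon}.$$

Thus the MPDRCC and its undiscretized DC approximations are smooth convex programs, with the unique solution $(2-\epsilon,2-\epsilon)$.

Now restrict the support to a grid containing $0$. Let $\epsilon>0$, and let $0<a<b$ be consecutive grid points with $x_1+\epsilon\in(a,b]$. The first term becomes

$$\alpha\max\Big\{\frac1b,\ \frac{a-x_1}{\epsilon a}\Big\}.$$

This is constant on all but a fraction $\epsilon/b$ of the interval, whatever its length. Refining the grid therefore produces a finer staircase.

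Theorem 3.1 will show that, for $\epsilon<\alpha/2$ and any grids with $\beta_N\to0$, every point of $\operatorname{int}X$ at which the undiscretized constraint is active is a limit of local minimizers. If $\epsilon_N\to0$, the limits of locally optimal values cover $[4,R]$, although the optimal value is $4$.

**2.2. Ambiguity sets and duality.** We use two kinds of ambiguity sets from [18, Section 5].

**Moment sets.** Let $\Phi:\mathbb R^k\to\mathbb R^q$ be $L$-Lipschitz on $\Xi$ with $L>0$. Let $C\subset\mathbb R^q$ be a closed convex cone with polar $C^\circ$, and let $\mu_N\to\mu$. Put

$$\mathcal P=\{P\in\mathscr P(\Xi):\mathbb E_P\Phi-\mu\in C\},\qquad \mathcal P_N=\{P\in\mathscr P(\Xi_N):\mathbb E_P\Phi-\mu_N\in C\}.$$

We always assume the Slater condition: $\operatorname{conv}\Phi(\Xi)-C$ contains a closed ball $B(\mu,2r)$ with $r>0$. Comparing support functions gives

$$B(\mu_N,r)\subset\operatorname{conv}\Phi(\Xi_N)-C \tag{2.1}$$

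as soon as $L\beta_N+\|\mu_N-\mu\|\le r$. Set $\kappa:=L/r$ and $\Lambda:=C^\circ\cap B(0,1/r)$.

By moment duality [16], every Borel function $H:\Xi\to[0,1]$ satisfies

$$\sup_{P\in\mathcal P}\mathbb E_PH=\min_{\lambda\in C^\circ}\sup_{\xi\in\Xi}\{H(\xi)-\lambda^\top(\Phi(\xi)-\mu)\}. \tag{2.2}$$

Every minimizer lies in $\Lambda$. Indeed, for $\lambda\ne0$, integrating against a distribution $Q$ with $\mathbb E_Q\Phi-\mu\in-r\lambda/\|\lambda\|+C$ shows that the inner supremum is at least $r\|\lambda\|$. Under (2.1), the same statements hold for $(\mathcal P_N,\Xi_N,\mu_N)$.

**Wasserstein balls.** Let $\theta>0$ and $P_0\in\mathscr P(\Xi)$, and let $P_N\in\mathscr P(\Xi_N)$ satisfy $\mathsf{dl}_K(P_N,P_0)\to0$. Put $\kappa:=1/\theta$ and

$$\mathcal P=\{P\in\mathscr P(\Xi):\mathsf{dl}_K(P,P_0)\le\theta\},\qquad \mathcal P_N=\{P\in\mathscr P(\Xi_N):\mathsf{dl}_K(P,P_N)\le\theta\}.$$

The following facts are of a standard type; compare [3, 13].

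LEMMA 2.1. *In both cases $\mathbb H(\mathcal P_N,\mathcal P)\to0$. For large $N$, all $P\in\mathcal P_N$, $Q\in\mathscr P(\Xi_N)$ and $H:\Xi_N\to[0,1]$ satisfy*

$$\sup_{P'\in\mathcal P_N}\mathbb E_{P'}H\ge\mathbb E_QH-\kappa\,\mathsf{dl}_K(P,Q). \tag{2.3}$$

*Proof.* A member of $\mathcal P_N$ violates the constraint defining $\mathcal P$ by $o(1)$, uniformly. The reverse also holds after mass is moved to nearest grid points. In either direction, feasibility is restored by mixing, with weight $o(1)$, with the center of the ball or with a distribution supplied by the Slater condition or (2.1). This proves the first claim.

For moment sets, duality gives a $\kappa$-Lipschitz majorant of $H$ whose $P$-expectation is at most the left side of (2.3). This implies (2.3). For Wasserstein balls, put $d=\mathsf{dl}_K(P,Q)$ and take $P'=(\theta Q+dP_N)/(\theta+d)$. ∎

## 3. Local solutions of the data-driven DC approximation.

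**3.1. Efficient points and traps.** Throughout this section we make the following assumption.

ASSUMPTION 3.1. *(a) $X$ and $\Xi$ are compact boxes with nonempty interior, and $f$ is continuous and nondecreasing in each coordinate.*

*(b) $g(x,\xi)=\max_{1\le i\le n}\{u_i(\xi)-x_i\}$, where each $u_i(\xi)$ is a coordinate of $\xi$ or its negative.*

*(c) The ambiguity sets are as in Section 2.2, and $\psi_N=\Psi_p(\cdot,\epsilon_N)$ with $0<\epsilon_N\to\epsilon\ge0$.*

Let $v^\epsilon(x):=\sup_{P\in\mathcal P}\mathbb E_P[\Psi_p(g(x,\xi),\epsilon)]$, so that $v^0=v$. This function is nonincreasing, and it is lower semicontinuous by Fatou's lemma. Let $\mathcal F^\epsilon:=\{x\in X:v^\epsilon(x)\le\alpha\}$. Denote the feasible set of (1.2) by $\mathcal F_N$ and its set of local minimizers by $\mathcal L_N$.

DEFINITION 3.1. *A point $\bar x\in\mathcal F^\epsilon\cap\operatorname{int}X$ is an* interior efficient point *if*

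*(a) no other point $x\in\mathcal F^\epsilon$ satisfies $x\le\bar x$;*

*(b) $\bar x\in\operatorname{cl}\{x\in X:v^\epsilon(x)<\alpha\}$;*

*(c) $\bar x_i+\epsilon\in\operatorname{int}u_i(\Xi)$ for all $i$.*

Condition (a) is the robust version of Prékopa's notion of efficiency [15]. Condition (b) is the one that [18] imposes on an optimal solution. The definition does not involve $f$.

DEFINITION 3.2. *A point $y\in\mathcal F_N$ is a* trap *if there is $\eta>0$ such that $x\wedge y\in\mathcal F_N$ for all $x\in\mathcal F_N$ with $x\le y+\eta e$.*

LEMMA 3.1. *Let $\bar x$ be an interior efficient point and $\gamma>0$. There is $\delta_0>0$, independent of the discretization, such that the following holds for each $\delta\in(0,\delta_0]$ and all large $N$. Every $y\in\bar x+[\delta,2\delta]^n$ belongs to $\mathcal F_N$, and if one such $y$ is a trap, then $\operatorname{dist}(\bar x,\mathcal L_N)\le\gamma$.*

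*Proof.* For every $\delta>0$ and large $N$,

$$v^\epsilon(x+\delta e)-\delta\le v_N(x)\le v^\epsilon(x-\delta e)+\delta\qquad\text{for all }x. \tag{3.1}$$

Indeed, distributions at Kantorovich distance at most $\delta^2/2$ have a coupling in which $\|\xi-\xi'\|>\delta/2$ has probability at most $\delta$. Moreover, $g$ is $1$-Lipschitz in $\xi$, and $\Psi_p(z,\epsilon')\le\Psi_p(z+\delta/2,\epsilon'')$ when $|\epsilon'-\epsilon''|\le\delta/2$. So (3.1) follows from Lemma 2.1.

By lower semicontinuity and Definition 3.1(a), the compact sets

$$K_\delta:=\{x\in X:x\le\bar x+2\delta e,\ v^\epsilon(x+\delta e)\le\alpha+\delta\}$$

decrease to $\{\bar x\}$ as $\delta\downarrow0$. Choose $\delta_0$ with $K_{\delta_0}\subset B(\bar x,\gamma)$ and $\bar x+2\delta_0e\in\operatorname{int}X$. Definition 3.1(b) and monotonicity give $v^\epsilon(\bar x+\delta e/2)<\alpha$. Hence (3.1), applied with a smaller parameter, gives $y\in\mathcal F_N$.

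Let $y$ be a trap, and let $x_N$ minimize $f$ over $\{x\in\mathcal F_N:x\le y\}$. By (3.1), $x_N\in K_\delta$. Every feasible $x\le y+\eta e$ satisfies $f(x)\ge f(x\wedge y)\ge f(x_N)$. Thus $x_N\in\mathcal L_N$. ∎

**3.2. Product grids.** A *product grid* is a Cartesian product of $k$ finite sets, with arbitrary spacing. For $k=1$ every finite set is a product grid. The next proof transports mass into the unsafe set, an idea familiar from Wasserstein chance constraints [4].

LEMMA 3.2. *Let $\Xi_N$ be a product grid for which (2.3) holds. Let $a<b$ be consecutive elements of $u_i(\Xi_N)$, and put $\Delta=b-a$. Suppose that $0<\eta<\Delta$ and*

$$(\Delta-\eta)^p\ge\kappa\epsilon_N^p\Delta. \tag{3.2}$$

*Then, whatever the other coordinates are, $v_N$ is constant in $x_i$ on $[b-\epsilon_N-\eta,\ b-\epsilon_N]$.*

*Proof.* Let $x_i=b-\epsilon_N$ and $x'=x-\eta e_i$. By monotonicity it suffices to show that $v_N(x')\le v_N(x)$. Write $H=\psi_N(g(x,\cdot))$ and $H'=\psi_N(g(x',\cdot))$.

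Suppose that $\xi\in\Xi_N$ and $H'(\xi)>H(\xi)$. Then $H'(\xi)=\psi_N(u_i(\xi)-x_i')>0$. Also $u_i(\xi)<b$, since otherwise $H(\xi)=1$. Therefore $t:=b-u_i(\xi)\ge\Delta$. The ratio $(t-\eta)^p/t$ is nondecreasing for $t>\eta$, so (3.2) gives

$$H'(\xi)=1-\big((t-\eta)/\epsilon_N\big)^p\le1-\kappa t.$$

Let $T\xi\in\Xi_N$ be obtained by changing one coordinate so that $u_i(T\xi)=b$. Then $\|T\xi-\xi\|=t$ and $H(T\xi)=1$. For all other grid points put $T\xi=\xi$. In both cases,

$$H'(\xi)\le H(T\xi)-\kappa\|T\xi-\xi\|.$$

For $P\in\mathcal P_N$ and $Q=P\circ T^{-1}$, (2.3) now yields $\mathbb E_PH'\le\mathbb E_QH-\kappa\,\mathsf{dl}_K(P,Q)\le v_N(x)$. ∎

THEOREM 3.1. *Suppose that Assumption 3.1 holds and that $\Xi_N$ is a product grid with at most $M_N$ points in each factor. Suppose that either*

*(a) $p=1$ and $\kappa\epsilon_N<1$ for all large $N$, or*

*(b) $p>1$ and $M_N\epsilon_N^{p/(p-1)}\to0$.*

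*Then $\operatorname{dist}(\bar x,\mathcal L_N)\to0$ for every interior efficient point $\bar x$.*

*Proof.* Fix $\gamma>0$. Take $\delta\le\delta_0$ so small that each interval $I_i=\bar x_i+\epsilon+[4\delta/3,5\delta/3]$ lies in $u_i(\Xi)$. Since $\beta_N\to0$, the gaps of $u_i(\Xi_N)$ contained in $I_i$ eventually have total length at least $\delta/6$. One of them, $(a_i,b_i)$, has length $\Delta_i\ge\delta/(6M_N)$.

Under either hypothesis, $\Delta_i^{p-1}>\kappa\epsilon_N^p$ for large $N$. So (3.2) holds for all $i$ with a sufficiently small $\eta>0$, depending on $N$. We may also assume that $y:=(b_1,\dots,b_n)-(\epsilon_N+\eta)e$ lies in $\bar x+[\delta,2\delta]^n$.

Let $x\in\mathcal F_N$ and $x\le y+\eta e$. By Lemma 3.2, the coordinates with $x_i>y_i$ can be lowered to $y_i$ one at a time without changing $v_N$. Hence $y$ is a trap, and Lemma 3.1 applies. ∎

**3.3. Sampled supports.** When $k>1$, a sample is not a product grid and the map $T$ is unavailable. We use instead the leave-one-out counting argument of Gärtner and Welzl [7] and Calafiore and Campi [1], combined with a comparison of volumes on the two sides of the upper kink of the ramp.

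THEOREM 3.2. *Suppose that Assumption 3.1 holds with $n=2$, $p=1$, $\kappa\epsilon_N\le1/2$, and moment sets with deterministic $\mu_N$. Let $\Xi_N=\{\xi^1,\dots,\xi^N\}$, where the $\xi^j$ are i.i.d. with a density on $\Xi$ taking values in $[\rho_-,\rho_+]\subset(0,\infty)$. Let $\bar x$ be an interior efficient point, and put*

$$\omega:=\min_i\{\max u_i(\Xi)-\bar x_i-\epsilon\},\qquad A:=\max\{\kappa,1/\omega\}.$$

*Then, for every $\gamma>0$,*

$$\limsup_{N\to\infty}\operatorname{Prob}\{\operatorname{dist}(\bar x,\mathcal L_N)>\gamma\}\le8(q+1)\frac{\rho_+}{\rho_-}A\,\epsilon.$$

*In particular, $\operatorname{dist}(\bar x,\mathcal L_N)\to0$ in probability if $\epsilon_N\to0$ at any rate.*

*Proof.* Fix $0<\delta\le\min\{\delta_0,\omega/4\}$ and put $y=\bar x+\delta e$. Almost surely the sample becomes dense, so (2.1) and the conclusion of Lemma 3.1 hold for all large $N$. It remains to bound the probability that $y$ is not a trap.

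Write $X=X_1\times X_2$ and $h_\lambda:=\alpha+\lambda^\top(\Phi-\mu_N)$. Call $(t,\lambda)\in X_2\times\Lambda$ *admissible* for a finite set $S\subset\Xi$ if

$$h_\lambda(\xi)\ge\psi_N(u_1(\xi)-y_1)\quad\text{and}\quad h_\lambda(\xi)\ge\psi_N(u_2(\xi)-t)\qquad\text{for all }\xi\in S. \tag{3.3}$$

For large $N$, some pair is admissible for every $S$: take $t=y_2$ and a dual solution for $v^\epsilon(\bar x+\delta e/2)<\alpha$. Let $t(S)$ be the least admissible $t$. Let $\lambda(S)$ be the unique multiplier of least norm that is admissible with $t(S)$.

*Step 1: at most $2q+2$ points of $S$ change $(t(S),\lambda(S))$ when removed individually.* For $t\in X_2$ with $t<t(S)$, Helly's theorem in $\mathbb R^q$ gives at most $q+1$ points whose constraints exclude all $\lambda\in\Lambda$. Since $S$ has finitely many subsets and the constraints are monotone in $t$, one subset works for all such $t$. By Helly's theorem again, at most $q+1$ points exclude all $\lambda\in\Lambda$ with $\|\lambda\|<\|\lambda(S)\|$ at $t=t(S)$. Removing a point outside these two subsets changes nothing.

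*Step 2: comparison of volumes.* Let $S=\Xi_N$, $S_j=S\setminus\{\xi^j\}$ and $h^j=h_{\lambda(S_j)}$. The function $h^j$ is $\kappa$-Lipschitz and independent of $\xi^j$. Define the strip $W=\{\xi\in\Xi:y_1<u_1(\xi)<y_1+\epsilon_N\}$ and the sets

$$R_j=\{\xi\in W:h^j(\xi)\le\psi_N(u_1(\xi)-y_1)\},\qquad V_j=\{\xi\in\Xi:u_1(\xi)\ge y_1+\epsilon_N,\ h^j(\xi)<1\}.$$

If $\xi^j\in V_j$, removing $\xi^j$ changes the solution. So Step 1 gives $\sum_j\operatorname{Prob}\{\xi^j\in V_j\}\le2q+2$.

Consider a line parallel to the axis of $u_1$ that contains a point of $R_j$ with $u_1=y_1+\epsilon_N-s$. At that point $h^j\le1-s/\epsilon_N$. For large $N$, the points of the line with $u_1=y_1+\epsilon_N+w$ and $0\le w\le\omega/2$ lie in $\Xi$. They satisfy

$$h^j\le1-\frac s{\epsilon_N}+\kappa(s+w)\le1-\frac s{2\epsilon_N}+\kappa w.$$

As $s<\epsilon_N$, the line meets $V_j$ in length at least $\min\{\omega/2,s/(2\kappa\epsilon_N)\}\ge s/(2A\epsilon_N)$. It meets $R_j$ in length at most the supremum of such $s$. By Fubini's theorem, $\operatorname{vol}R_j\le2A\epsilon_N\operatorname{vol}V_j$. Conditioning on $S_j$ and summing over $j$ gives

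$$\operatorname{Prob}\{\xi^j\in R_j\text{ for some }j\}\le4(q+1)\frac{\rho_+}{\rho_-}A\epsilon_N. \tag{3.4}$$

*Step 3: outside the event in (3.4), $\lambda(S)$ satisfies the first inequality of (3.3) strictly on $S\cap W$.* Suppose that equality holds at $\xi^j\in W$. Since $\xi^j\notin R_j$,

$$h^j(\xi^j)>\psi_N(u_1(\xi^j)-y_1)=h_{\lambda(S)}(\xi^j)\ge\psi_N(u_2(\xi^j)-t(S)).$$

If $t(S_j)<t(S)$, then $(t,\lambda(S_j))$ is admissible for $S$ for some $t<t(S)$, which is impossible. If $t(S_j)=t(S)$, then $(t(S),\lambda(S_j))$ is admissible for $S$. This forces $\lambda(S_j)=\lambda(S)$, contradicting the strict inequality.

*Step 4: the trap.* Assume the conclusion of Step 3 and (2.1). By duality, $t(S)=\min\{t\in X_2:v_N(y_1,t)\le\alpha\}$. Almost surely there is $\eta>0$ such that no sample point has $u_1\in[y_1+\epsilon_N,y_1+\epsilon_N+\eta)$. Then $\psi_N(u_1-y_1-\eta)=\psi_N(u_1-y_1)$ on $S\setminus W$.

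Suppose that $v_N(y_1+\eta,t')\le\alpha$ for some $t'\in X_2$ with $t'<t(S)$. Let $\lambda'\in\Lambda$ be a corresponding dual solution. For small $s>0$, the multiplier $\lambda=(1-s)\lambda(S)+s\lambda'$ satisfies the first inequality of (3.3) on all of $S$. Moreover, for $t<t(S)$ close to $t(S)$,

$$h_\lambda\ge(1-s)\psi_N(u_2-t(S))+s\,\psi_N(u_2-t')\ge\psi_N(u_2-t)\qquad\text{on }S.$$

The last inequality follows from continuity where the two averaged values differ, and from monotonicity where they agree. This contradicts the definition of $t(S)$.

Hence every $x\in\mathcal F_N$ with $x_1\le y_1+\eta$ has $x_2\ge t(S)$, and so $(y_1,x_2)\in\mathcal F_N$. The same argument applies with the coordinates exchanged. If both conclusions hold and $y\in\mathcal F_N$, then $y$ is a trap. Doubling (3.4) completes the proof. ∎

*Remark* 3.1. The programs in [18, Sections 5.1–5.2] also contain dual variables. Their objective depends only on $x$ and their feasible sets project onto $\mathcal F_N$, so each point of $\mathcal L_N$ lifts to a local minimizer. Thus no guarantee of stationarity or local optimality excludes the points found above. We do not claim that a particular algorithm must return them. A method with enlarged active sets, for example, may leave a trap.

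## 4. Convergence analysis of stationary points.

We now ask which functions can replace the ramp. In this section the ambiguity sets are moment sets and $\Xi$ is any compact set. We take $g=\max_{1\le l\le m}g_l$, where each $g_l$ is continuously differentiable on $\mathbb R^n\times\mathbb R^k$.

**4.1. S-shaped approximations and regular points.**

DEFINITION 4.1. *A sequence of nondecreasing Lipschitz functions $\psi_N:\mathbb R\to[0,1]$ is an* S-shaped approximation *if*

*(a) $\psi_N(z)\to\mathbb 1_{\{z>0\}}$ for every $z\ne0$;*

*(b) $\psi_N$ is convex on $(-\infty,c_N]$ and concave on $[c_N,\infty)$, for some $c_N$ with $\psi_N(c_N)\le1/2$.*

*Its* turning angle *at scale $\beta$ is*

$$\tau_N(\beta):=\sup\{\arctan s-\arctan s':\ s\in\partial\psi_N(z),\ s'\in\partial\psi_N(z'),\ c_N<z\le z'\le z+\beta\}.$$

Subdivision gives $\tau_N(M\beta)\le M\tau_N(\beta)$ for positive integers $M$. Also, for every $\delta>0$,

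$$\sup\{s:s\in\partial\psi_N(z),\ |z|\ge\delta\}\to0. \tag{4.1}$$

To see this, note first that $c_N\to0$. Indeed, $c_N\ge\delta$ would give $\psi_N(\delta)\le1/2$, and $c_N\le-\delta$ would give $\psi_N(-\delta/2)\ge\psi_N(\delta)/4$. Convexity and concavity then bound the slopes in (4.1), for large $N$, by $(2/\delta)\max\{\psi_N(-\delta/2),1-\psi_N(\delta/2)\}$.

DEFINITION 4.2. *A point $\bar x$ is* regular *if the following conditions hold.*

*(a) Whenever $\bar\xi\in\Xi$ and $g_l(\bar x,\bar\xi)=0$, the map $\Phi$ is continuously differentiable near $\bar\xi$. Moreover, there is a vector $d$ with $\nabla_\xi g_l(\bar x,\bar\xi)^\top d=1$ such that $\xi+td\in\Xi$ for all $(\xi,t)\in\Xi\times\mathbb R$ near $(\bar\xi,0)$.*

*(b) Problem (2.2) with $H=\mathbb 1_{\{g(\bar x,\cdot)>0\}}$ has a unique minimizer $\bar\lambda$.*

If $\Xi$ is a polytope, such a $d$ exists whenever the gradient is not orthogonal to the smallest face containing $\bar\xi$. The worst-case distribution need not be unique.

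**4.2. Sufficiency.** The next theorem establishes gradient consistency, in the spirit of [2], jointly in the smoothing and the discretization.

THEOREM 4.1. *Let $\{\psi_N\}$ be an S-shaped approximation with $\tau_N(\beta_N)\to0$. Let $x_N\to\bar x$, where $\bar x$ is regular. Then $v_N(x_N)\to v(\bar x)$. Moreover, every sequence $w_N\in\partial v_N(x_N)$ is bounded and has all its cluster points in $\hat\partial v(\bar x)$.*

*Proof. Step 1: dual solutions converge.* Let $D(x,\lambda)$ and $D_N(x,\lambda)$ be the inner suprema in the dual formulas for $v(x)$ and $v_N(x)$. We claim that $\lambda_N\to\lambda$ implies $D_N(x_N,\lambda_N)\to D(\bar x,\lambda)$.

Approximating each $\xi\in\Xi$ by grid points gives $\liminf D_N(x_N,\lambda_N)\ge D(\bar x,\lambda)$. Taking cluster points of maximizers gives

$$\limsup D_N(x_N,\lambda_N)\le\sup_{\xi\in\Xi}\{\mathbb 1_{\{g(\bar x,\xi)\ge0\}}-\lambda^\top(\Phi(\xi)-\mu)\}.$$

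By Definition 4.2(a), each zero of $g(\bar x,\cdot)$ in $\Xi$ is a limit of points of $\Xi$ at which $g(\bar x,\cdot)>0$. So the right side equals $D(\bar x,\lambda)$, which proves the claim. The same argument shows that $D$ is continuous at each $(\bar x,\lambda)$.

Dual solutions lie in the compact set $\Lambda$, and $\bar\lambda$ is unique. Hence $v_N(x_N)\to v(\bar x)$, and dual solutions $\lambda_N$ for $v_N(x_N)$ tend to $\bar\lambda$. Likewise, dual solutions $\lambda(x)$ for $v(x)$ tend to $\bar\lambda$ as $x\to\bar x$. Put

$$h_N=v_N(x_N)+\lambda_N^\top(\Phi-\mu_N),\qquad h_x=v(x)+\lambda(x)^\top(\Phi-\mu),\qquad\bar h=h_{\bar x}.$$

Then $h_N\to\bar h$ uniformly on $\Xi$, and $\bar h\ge1$ wherever $g(\bar x,\cdot)\ge0$. Also, $h_N(\xi)\ge\psi_N(g_l(x_N,\xi))$ for all $\xi\in\Xi_N$ and all $l$. Call $(\xi,l)$ a *contact pair* if equality holds.

*Step 2: slopes at contact pairs converge.* Along a subsequence, let $(\xi_N,l)$ be contact pairs with $\xi_N\to\bar\xi$. Put $z_N=g_l(x_N,\xi_N)$ and let $s_N\in\partial\psi_N(z_N)$. If $g_l(\bar x,\bar\xi)\ne0$, then $\bar h(\bar\xi)=\mathbb 1_{\{g_l(\bar x,\bar\xi)>0\}}$, and $s_N\to0$ by (4.1).

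Suppose that $g_l(\bar x,\bar\xi)=0$. Then $\psi_N(z_N)\to\bar h(\bar\xi)\ge1$, so $\bar h(\bar\xi)=1$ and eventually $z_N>c_N$. We show that

$$s_N\to\bar s:=\nabla\bar h(\bar\xi)^\top d.$$

Fix $K>\max\{\|\nabla_\xi g_l(\bar x,\bar\xi)\|,\|\nabla\bar h(\bar\xi)\|\}$ and an integer $M>K$. Choose $\xi_N^\pm\in\Xi_N$ within $\beta_N$ of $\xi_N\pm M\beta_Nd$, and put $z_N^\pm=g_l(x_N,\xi_N^\pm)$. For large $N$,

$$|z_N^\pm-z_N\mp M\beta_N|\le K\beta_N,\qquad|h_N(\xi_N^\pm)-h_N(\xi_N)\mp M\bar s\beta_N|\le K\beta_N.$$

Put $\zeta=K(1+|\bar s|)/(M-K)$. Since $h_N$ is a majorant with contact at $\xi_N$, the chord of $\psi_N$ over $[z_N,z_N^+]$ has slope at most $\bar s+\zeta$. The chord over $[z_N^-,z_N]$ has slope at least $\bar s-\zeta$.

On $(\max\{c_N,z_N^-\},z_N^+]$, the arctangents of the slopes of $\psi_N$ differ by at most $\tau_N(4M\beta_N)\to0$. By the first chord bound, all these slopes are at most $\bar s+\zeta+o(1)$. Therefore $\psi_N(\max\{c_N,z_N^-\})\to1$, which forces $z_N^->c_N$. The second chord bound now shows that the slopes are at least $\bar s-\zeta-o(1)$. Letting $M\to\infty$ proves $s_N\to\bar s$.

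*Step 3: limits of subgradients.* We have

$$v_N(x)=\max_\pi\sum_{\xi,l}\pi(\xi,l)\,\psi_N(g_l(x,\xi)),$$

where $\pi$ ranges over distributions on $\Xi_N\times\{1,\dots,m\}$ with first marginal in $\mathcal P_N$. By the chain rule [5, Theorem 2.3.9], $\partial v_N(x_N)$ lies in the closed convex hull of the vectors

$$\sum_{\xi,l}\pi(\xi,l)\,s(\xi,l)\nabla_xg_l(x_N,\xi),\qquad\pi\text{ optimal},\quad s(\xi,l)\in\partial\psi_N(g_l(x_N,\xi)). \tag{4.2}$$

Since $\hat\partial v(\bar x)$ is closed and convex, it suffices to show that any sequence of such vectors, with $N\to\infty$, has a subsequence converging to a point of $\hat\partial v(\bar x)$.

Every feasible $\pi$ has $\mathbb E_\pi h_N\le v_N(x_N)$. So an optimal $\pi$ is concentrated on contact pairs and has $\mathbb E_\pi h_N=v_N(x_N)$. By Carathéodory's theorem, we may reduce it to $q+n+1$ atoms while preserving $\mathbb E_\pi\Phi$ and the vector (4.2). Pass to a subsequence on which the weights and atoms converge and the indices are constant. By Step 2, the vectors converge to

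$$w=\sum_j\pi_j\bar s_j\nabla_xg_{l_j}(\bar x,\bar\xi_j),$$

where the $\bar s_j$ are the limiting slopes. Moreover, $\bar P=\sum_j\pi_j\delta_{\bar\xi_j}$ belongs to $\mathcal P$, and $\mathbb E_{\bar P}\bar h=v(\bar x)$.

*Step 4: $w$ is a regular subgradient.* We claim that, for each $j$,

$$h_x(\bar\xi_j)\ge\bar h(\bar\xi_j)+\bar s_j\nabla_xg_{l_j}(\bar x,\bar\xi_j)^\top(x-\bar x)+o(\|x-\bar x\|). \tag{4.3}$$

If $g_{l_j}(\bar x,\bar\xi_j)\ne0$, this follows from $\bar s_j=0$ and $h_x\ge\mathbb 1_{\{g(x,\cdot)>0\}}$. Otherwise, take $d$ from Definition 4.2, fix $\eta>0$, and put

$$t=-\nabla_xg_{l_j}(\bar x,\bar\xi_j)^\top(x-\bar x)+\eta\|x-\bar x\|.$$

For $x\ne\bar x$ near $\bar x$ we have $g_{l_j}(x,\bar\xi_j+td)>0$, so $h_x(\bar\xi_j+td)\ge1$. Since $\lambda(x)\to\bar\lambda$, it follows that $h_x(\bar\xi_j)\ge1-\bar s_jt+o(\|x-\bar x\|)$. As $\eta$ is arbitrary, (4.3) holds.

Finally, $v(x)\ge\mathbb E_{\bar P}h_x$. Averaging (4.3) therefore gives $w\in\hat\partial v(\bar x)$. ∎

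Let $X$ be closed and convex, with normal cone $\mathcal N_X$, and let $f$ be continuously differentiable. Call a feasible point $x$ of (1.2) *stationary* if there is $\gamma\in[0,1]$ with

$$0\in(1-\gamma)\nabla f(x)+\gamma\,\partial v_N(x)+\mathcal N_X(x),\qquad\gamma\,(v_N(x)-\alpha)=0. \tag{4.4}$$

Local minimizers are stationary [5, Theorem 6.1.1]. Stationarity for (1.1) is defined in the same way, with $v$ and $\hat\partial v$.

COROLLARY 4.1. *Let $\{\psi_N\}$ be an S-shaped approximation with $\tau_N(\beta_N)\to0$. Every regular cluster point of stationary points of (1.2) is stationary for (1.1). It is globally optimal if, in addition, $f$ and $v$ are convex on $X$ and $v<\alpha$ somewhere in $X$.*

*Proof.* Pass to the limit in (4.4) using Theorem 4.1. In the convex case the limit minimizes $(1-\gamma)f+\gamma v$ over $X$. Strict feasibility excludes $\gamma=1$, and complementarity gives optimality. ∎

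**4.3. Necessity.** The condition on the turning angle cannot be weakened for any S-shaped approximation.

THEOREM 4.2. *Let $\alpha\in(0,1)$, let $\{\psi_N\}$ be an S-shaped approximation, and let $0<\beta_N\to0$ with $\tau_N(\beta_N)\not\to0$. There is a moment problem with $n=2$, $k=1$, $\mu_N=\mu$ and $\Xi_N=\Xi\cap\beta_N\mathbb Z$ such that*

*(i) $f$ is linear, $v$ is smooth and convex on the box $X$, a strictly feasible point exists, and every point of $X$ is regular;*

*(ii) along a subsequence, local minimizers of (1.2) converge to a point that is not stationary for (1.1).*

*Proof. Step 1: the problem.* Since $\tau_N(\beta_N/2)\not\to0$, we may pass to a subsequence and find constants $b>2\eta>0$, points $c_N<z_N\le z_N'\le z_N+\beta_N/2$, and slopes $s_N\in\partial\psi_N(z_N)$, $s_N'\in\partial\psi_N(z_N')$ such that

$$s_N\ge b+2\eta,\qquad s_N'\le b-2\eta.$$

By (4.1), $z_N,z_N'\to0$. For each $\delta>0$, concavity eventually gives $\psi_N(\delta)\le\psi_N(z_N')+b(\delta-z_N')$. Hence $\psi_N(z_N')\to1$.

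Put $\sigma=12b/\eta$, and choose $\rho\in(0,1)$ with $\alpha\exp(b\rho)<1$. Let $X=[-\rho,\rho]^2$, $\Xi=[-5,5]$, and

$$f(x)=(\sigma-1)x_1+x_2,\qquad g(x,\xi)=\max\{\xi-3-x_1,\ -\xi-3-x_2,\ -1\}.$$

Let $\phi(t)=0$ for $t\le0$ and $\phi(t)=\exp(b(t-3))$ for $t\ge1$, with linear interpolation in between. The moment constraints are $\mathbb E\phi(\xi)\le m_1$ and $\mathbb E\phi(-\xi)\le m_2$, where $m_1+m_2=\alpha$ and $m_1=\sigma m_2$. The Slater condition holds because $\phi(0)=0$.

For $x$ near $X$ and $\lambda\ge0$, the dual function is

$$m_1\lambda_1+m_2\lambda_2+\max\{0,\ 1-\lambda_1\exp(bx_1),\ 1-\lambda_2\exp(bx_2)\}.$$

If the maximum equals $t$, then $\lambda_i\ge(1-t)\exp(-bx_i)$. Since $\sum_im_i\exp(-bx_i)<1$, the unique minimizer is $\lambda_i=\exp(-bx_i)$, and

$$v(x)=m_1\exp(-bx_1)+m_2\exp(-bx_2).$$

The zeros of the components of $g$ lie in $2<|\xi|<4$, where the moment functions are smooth. This proves (i). The origin is not stationary, because $\nabla f=(\sigma-1,1)$ and $\nabla v(0)=-bm_2(\sigma,1)$ are linearly independent.

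*Step 2: the discretized constraint.* Put $\nu_N=\psi_N(-1)$ and

$$G_N(z)=\exp(-bz)(\psi_N(z)-\nu_N)_+,\qquad A_N(t)=\max\{G_N(z):z\in\beta_N\mathbb Z-3-t\}.$$

The function $A_N$ is continuous and $\beta_N$-periodic. We have $G_N(z)\le\exp(-bz)$, and $G_N(z)\to\exp(-bz)\mathbb 1_{\{z>0\}}$ uniformly outside each neighborhood of $0$. So, uniformly in $t$, $A_N(t)\to1$ and the maximizers $z$ tend to $0$ with $\psi_N(z)\to1$. In particular, the maximizers eventually exceed $c_N$.

Put $S_N(t)=\exp(-bt)A_N(t)$. For $x\in X$ and $\xi\in\Xi_N$,

$$\psi_N(g(x,\xi))\le\nu_N+S_N(x_1)\phi(\xi)+S_N(x_2)\phi(-\xi).$$

Equality holds at $\xi=0$ and at two grid points corresponding to the maximizers. Give these two points the masses that make both moment constraints tight. Their total mass tends to $v(x)<1$ uniformly, and the rest can be placed at $0$. Hence, for large $N$,

$$v_N(x)=\nu_N+m_1S_N(x_1)+m_2S_N(x_2)\qquad(x\in X). \tag{4.5}$$

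*Step 3: oscillation.* For large $N$,

$$\min A_N\le\exp(-\eta\beta_N/4)\max A_N. \tag{4.6}$$

To prove this, choose $t$ so that $\beta_N\mathbb Z-3-t$ contains $z_N-\beta_N/4$. A maximizer $z$ for $A_N(t)$ then satisfies $z\le z_N-\beta_N/4$ or $z\ge z_N'+\beta_N/4$. In the first case, $(\log G_N)'\ge2\eta$ almost everywhere on $[z,z_N]$. In the second,

$$(\log G_N)'\le\frac{b-2\eta}{\psi_N(z_N')-\nu_N}-b\le-\eta$$

almost everywhere on $[z_N',z]$. Since $\max A_N=\max G_N$, (4.6) follows.

*Step 4: local minimizers.* For $t$ near $0$, let

$$Y_N(t)=\min\{y\in[-\rho,\rho]:v_N(t,y)\le\alpha\},\qquad F_N(t)=(\sigma-1)t+Y_N(t).$$

These functions are lower semicontinuous. Since $v_N\to v$ uniformly and $v$ is strictly decreasing in $x_2$, they converge uniformly near $0$ to the corresponding smooth functions $Y,F$ for $v$. We have $Y(0)=0$ and $F'(0)=-1$.

Let $t_N\in[0,\beta_N)$ minimize $A_N$, and let $t_N'\in(t_N,t_N+\beta_N)$ maximize it. Put $\Delta=t_N'-t_N-\eta\beta_N/(4b)$ and $y=Y_N(t_N')$. By (4.6), $S_N(t_N)\le\exp(b\Delta)S_N(t_N')$. Choose an integer $j$ with

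$$\sigma\Delta+\beta_N\le j\beta_N<\sigma\Delta+2\beta_N.$$

Both $S_N(t_N')$ and $S_N(y)$ tend to $1$, and $\Delta,j\beta_N=O(\beta_N)$. By (4.5) and periodicity, for large $N$,

$$\begin{aligned}v_N(t_N,y+j\beta_N)-v_N(t_N',y)&\le m_1S_N(t_N')(\exp(b\Delta)-1)+m_2S_N(y)(\exp(-bj\beta_N)-1)\\&=bm_2(\sigma\Delta-j\beta_N)+o(\beta_N)<0.\end{aligned}$$

Thus $Y_N(t_N)\le y+j\beta_N$, and

$$F_N(t_N)-F_N(t_N')<(t_N'-t_N)-\frac{\sigma\eta}{4b}\beta_N+2\beta_N<0.$$

For each small $\delta>0$ we also have $F_N(-\delta)>F_N(t_N)$ for large $N$, because $F(-\delta)>F(0)$. So $F_N$ attains its minimum over $[-\delta,t_N']$ at an interior point $t$. Then $(t,Y_N(t))$ is a local minimizer of (1.2). Letting $\delta\downarrow0$ sufficiently slowly gives local minimizers that converge to the origin. ∎

## 5. Mesh conditions for specific approximation functions.

PROPOSITION 5.1. *Let $\epsilon=\epsilon_N\downarrow0$. Each function below gives an S-shaped approximation, and $\tau_N(\beta_N)\to0$ holds exactly under the stated condition.*

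| Approximation function | Condition |
|---|---|
| The ramp $\Psi_1$ of [18], or its translate in [9] | never |
| $\Psi_p$ with $p>1$ | $\beta_N=o(\epsilon_N^{p/(p-1)})$ |
| The distribution function with density $\frac{15}{16\epsilon}(1-z^2/\epsilon^2)_+^2$, used in [14] | $\beta_N=o(\epsilon_N^{3/2})$ |
| $1-\exp(-z_+/\epsilon)$ | $\beta_N=o(\epsilon_N)$ |

*Proof.* Definition 4.1 holds with $c_N=0$, or with $c_N=-\epsilon$ for the translate. At its upper kink the ramp turns through $\arctan(1/\epsilon)\to\pi/2$.

For $\Psi_p$ and $z>0$, the slope is $p\,t_+^{p-1}$ with $t=(\epsilon-z)/\epsilon^{p/(p-1)}$. The function $\arctan(p\,t_+^{p-1})$ is uniformly continuous, and strictly increasing for $t\ge0$. This gives the second row.

In the third row, the square root of the slope at $z>0$ is $\frac{\sqrt{15}}4t_+(2-\sqrt\epsilon\,t)$ with $t=(\epsilon-z)/\epsilon^{3/2}<\epsilon^{-1/2}$. This expression is Lipschitz in $t$ uniformly in $\epsilon$, vanishes at $t=0$, and is at least $\frac{\sqrt{15}}4t_+$. Since $u\mapsto\arctan u^2$ is Lipschitz, both implications follow.

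In the last row, the slope is multiplied by $\exp(-\beta/\epsilon)$ over a distance $\beta$. Considering the point of slope $1$ for the lower bound, we get

$$\pi/4-\arctan\exp(-\beta/\epsilon)\le\tau_N(\beta)\le\beta/(2\epsilon)$$

for $\epsilon<1$. ∎

The functions in the second and last rows keep the features of the ramp that motivate the method of [18]. They lie below the indicator and converge to it everywhere. Each is the difference of two nondecreasing convex functions, the first being $pz_+/\epsilon$ or $z_+/\epsilon$, so composition with a convex $g(\cdot,\xi)$ gives a DC function.

In Example 2.1 every point of $X$ is regular, by the dual computation in the proof of Theorem 4.2. Take $\Psi_2$ with $\epsilon_N\to0$ and $N$ support points. If $N\epsilon_N^2\to\infty$, then on uniform grids all stationary points converge to the optimal solution. If $N\epsilon_N^2\to0$, then on any grids with $\beta_N\to0$ the local minimizers accumulate at every point of $\operatorname{int}X$ where the constraint is active.

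## 6. Conclusion.

The convergence theorems of [18] cannot be extended from global to local solutions, even for convex problems with one random variable. The obstruction is the upper kink of the ramp, and refining the support does not remove it. For regular moment problems, the turning angle over one mesh width decides exactly when stationary points are consistent.

Theorems 3.1 and 3.2 concern coordinate bounds, and they do not assert failure for individual linear chance constraints. We do not know whether Theorem 3.2 extends to three or more bounds, or to Wasserstein balls on sampled supports with $k>1$.
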